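# ON THE EFFICIENCY OF GENERALISED SMOOTHING SPLINES WITH CONSTANT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalised smoothing spline can be built on any linear stochastic differential equation, and we ask how much is gained by choosing the equation well. We answer this for constant, nonrandom coefficients, a diffuse initial state and equally spaced data, the criterion being maximum mean square error over signals with $\int\eta''^2\le1$. The cubic smoothing spline has asymptotically $1.083$ times the minimax risk. We show that the best possible ratio, with no restriction on the dimension of the state, is a constant $\rho$ given by a scalar extremal problem, and that $1.02<\rho<1.055$. Numerical quadrature suggests $\rho\approx1.045$. The obstruction is an integral inequality of Bode–Fano type, which follows from the Toeplitz structure of the generalised Reinsch algorithm.

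## 1. Introduction

Suppose that $y_i=\eta(t_i)+\varepsilon_i$ is observed at $t_i=i/n$, $i=1,2,\dots,n$, the errors being independent $N(0,\sigma^2)$ variables with $\sigma$ fixed. A linear estimate $S\mathbf y$ of the vector $\boldsymbol\eta$ of signal values can be judged by its maximum risk

$$R(S)=\sup\Big\{n^{-1}E\|S\mathbf y-\boldsymbol\eta\|^2:\ \int_0^1\eta''^2\,dt\le1\Big\}.\tag{1.1}$$

Speckman [14] found the best $S$. Its risk is asymptotic to

$$R_n^*=5\big(2\sigma^2/(15\pi n)\big)^{4/5},\tag{1.2}$$

which is the bound of Pinsker [10] in the regression form given by Nussbaum [7]. Speckman's estimate is defined through an eigenvector expansion, whereas the cubic smoothing spline is computed in $O(n)$ operations by the algorithm of Reinsch [11]. Carter, Eagleson and Silverman [2] showed that the price of this convenience is a factor $1.083$ in the risk.

Many other estimates can be computed in linear time. Extending the model of Wahba [15], Osborne and Prvan [8], [9] take the signal to be $\mathbf h^T\mathbf x(t)$, where $\mathbf x\in\mathbb R^p$ satisfies

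$$\frac{d\mathbf x}{dt}=M\mathbf x+\sigma\sqrt\lambda\,\mathbf b\,\frac{d\xi}{dt}\tag{1.3}$$

and $\xi$ is a Wiener process. They call its conditional expectation, under a diffuse prior on the initial state, a generalised smoothing spline. They study its smoothness and the conditioning of its computation and, following Kohn and Ansley [6], extend the Reinsch algorithm to it.

Here we determine how far this generalisation can improve on the cubic spline when $M$ is constant. One might expect the whole gap to close as $p$ increases. Write $1-w(\omega)$ for the frequency response, with frequency scaled so that the maximum bias is one. On the whole line the bias constraint is just $w\le\omega^2$, and Pinsker's choice $w=\min(\omega^2,1)$ is a limit of rational functions. On an interval there turns out to be a second constraint.

For measurable $w:(0,\infty)\to[0,1]$ with $w<\omega^2$ almost everywhere, put $L=\operatorname{artanh}(w/\omega^2)$ and

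$$\Phi(w)=\int_0^\infty(1-w)^2d\omega,\qquad I_0(w)=\int_0^\infty L\,d\omega,\qquad I_2(w)=\int_0^\infty\frac{L}{\omega^2}\,d\omega .\tag{1.4}$$

Let $\Phi_*$ be the infimum of $\Phi(w)$ subject to

$$I_0(w)\,I_2(w)\le\pi^2 .\tag{1.5}$$

Our result is the following. *Let $\mathcal S_n$ be the set of smoothing matrices of all models (1.3) with constant $M,\mathbf b,\mathbf h,\lambda$ and diffuse initial state. These parameters and the dimension $p$ may depend on $n$ in any way, but not on the data. Then*

$$\lim_{n\to\infty}\ \inf_{S\in\mathcal S_n}\frac{R(S)}{R_n^*}=\rho,\qquad\text{where}\quad\rho=\Big(\frac{15\Phi_*}{8}\Big)^{4/5},\tag{1.6}$$

*and*

$$1.02<\rho<1.055.\tag{1.7}$$

*For each $\rho'>\rho$, a limiting ratio below $\rho'$ is achieved by $L$-splines whose order does not depend on $n$.*

Rice and Rosenblatt [12] showed that the ends of the interval can dominate the bias of the cubic spline when the signal has additional smoothness. The effect here occurs within the class (1.1), and no choice of constant coefficients removes it. Constraints of the form (1.5) are familiar from the work of Bode [1] and Fano [4] on impedance matching, and Section 4 borrows their construction. We have not found them applied to smoothing.

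Section 2 collects the structure of the model, Section 3 proves the lower bound in (1.6), and Section 4 proves the upper bound. The constant is estimated in Section 5.

## 2. The stochastic model

Let $T=\exp(M/n)$, and let $q(z)=\sum q_jz^j$ be the monic polynomial of least degree $d\le p$ for which $\mathbf h^Tq(T)=0$. If $d\ge n$ the spline interpolates and has risk $\sigma^2$, so suppose that $d<n$. Define $J$ by $(J\mathbf y)_i=\sum_jq_jy_{i+j}$, $1\le i\le n-d$. Its null space consists of the signals generated by the initial state. The generalised Reinsch formula [8, (5.18)–(5.20)] is

$$I_n-S=J^TA^{-1}J,\qquad A=\sigma^{-2}\operatorname{var}\{J\mathbf y\},\tag{2.1}$$

with the variance computed under (1.3). Because the coefficients are constant, $J\mathbf y$ is part of a stationary sequence. Thus $A$ is a symmetric Toeplitz matrix, and it has a positive definite Toeplitz extension $A_+$ of order $n-d+1$. Also $A\ge JJ^T$, so that $0\le S\le I_n$.

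Vectors and matrices will be extended by zero to $\ell^2(\mathbb Z)$, and matrix norms are spectral norms. Put

$$(Uv)_i=v_{i-1},\qquad\Delta=I-U,\qquad\Lambda=\Delta^T\Delta=\Delta\Delta^T.$$

If $R(S)$ is finite, then $J$ annihilates linear sequences, and so $q(z)=(1-z)^2q_1(z)$. With $K=Uq_1(U)$, formula (2.1) becomes

$$I_n-S=\Lambda H\Lambda,\qquad H=KA^{-1}K^T,\tag{2.2}$$

where $H\ge0$ is supported on the indices $2,\dots,n-1$.

Let $V$ be the restriction of $I-\Lambda/6$ to these indices. Among functions with a given vector $\mathbf c$ of second differences, the least value of $\int\eta''^2$ is $n^3\mathbf c^TV^{-1}\mathbf c$, attained by the natural cubic spline. Hence

$$R(S)=n^{-4}\beta^2+\sigma^2n^{-1}\operatorname{tr}S^2,\qquad\beta=\|\Lambda HV^{1/2}\|.\tag{2.3}$$

The factor $V$ has little effect. The matrices $\Delta H\Delta^T$ and $\Lambda H$ have the same nonzero eigenvalues, so

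$$\|\Lambda H\Delta^T\|^2\le\|\Lambda H\Lambda\|\,\|\Delta H\Delta^T\|\le\|\Lambda H\|.$$

It follows that $\|\Lambda H\|^2\le\beta^2+\|\Lambda H\|/6$, and therefore

$$\|\Lambda H\|\le\beta+\tfrac16 .\tag{2.4}$$

The essential property of $H$ is that a shift changes it by a matrix of rank two, as in the formula of Gohberg and Semencul [5]. Let $x=A_+^{-1}\mathbf e_1/(\mathbf e_1^TA_+^{-1}\mathbf e_1)^{1/2}$, and let $\tilde x$ be its reversal. Partitioned inversion gives

$$A_+^{-1}=A^{-1}+\tilde x\tilde x^T=UA^{-1}U^T+xx^T.$$

Thus

$$H-UHU^T=f_1f_2^T+f_2f_1^T,\qquad f_{1,2}=K(x\pm\tilde x)/\sqrt2 .\tag{2.5}$$

These vectors are supported on $2,\dots,n$. Neither is zero, since a nonzero finite matrix cannot equal its own shift.

There is also a reflection symmetry. Write $v^r_i=v_{n-d+1-i}$. Reversal does not change the modulus of the Fourier transform of a real sequence, and $K$ has dense range. Hence $P(Kv)=Kv^r$ defines an orthogonal involution $P$. It satisfies

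$$PU=U^TP,\qquad PHP=H,\qquad Pf_1=U^Tf_1,\qquad Pf_2=-U^Tf_2 .\tag{2.6}$$

To attach a frequency response to a finite symmetric matrix $Y$, we set

$$[Y](\phi)=n^{-1}\sum_{j,k}Y_{jk}e^{i(j-k)\phi}.$$

Then

$$\operatorname{tr}Y=\frac n\pi\int_0^\pi[Y]\,d\phi,\qquad[\Delta Y\Delta^T]=4\sin^2(\phi/2)\,[Y].\tag{2.7}$$

For an $n\times n$ matrix, $[Y](\phi)$ is a Rayleigh quotient. Jensen's inequality therefore gives

$$[\psi(Y)]\ge\psi([Y])\tag{2.8}$$

whenever $\psi$ is convex on an interval containing the spectrum.

REMARK 2.1. Two scaling rules will be needed. The first is

$$\min_{a>0}\Big\{a^{-4}+\frac{\sigma^2a\Phi}{\pi n}\Big\}=\Big(\frac{15\Phi}8\Big)^{4/5}R_n^*.\tag{2.9}$$

The second concerns the dilation $w(\omega)\to w(\omega/\kappa)$ with $\kappa>1$. This multiplies $\Phi$ by $\kappa$. Since $\operatorname{artanh}(x/\kappa^2)\le\kappa^{-2}\operatorname{artanh}x$, it multiplies $I_0I_2$ by at most $\kappa^{-4}$.

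## 3. The lower bound

It is enough to consider sequences of models with $R(S)=O(n^{-4/5})$. By (2.3) these have $\beta=O(n^{8/5})$ and $\operatorname{tr}S^2=O(n^{1/5})$. Fix $\zeta\in(0,1)$ and define

$$\theta^{-2}=\beta+\zeta n^{8/5},\qquad W=\theta^2H,\qquad X=\Lambda W,\qquad Z=\Delta W\Delta^T.\tag{3.1}$$

Then $\theta$ is of exact order $n^{-4/5}$, so $\theta\to0$ and $n\theta\to\infty$. The matrices $X$ and $Z\ge0$ have the same nonzero eigenvalues. By (2.2) and (2.4) there is a $c>0$ such that, for large $n$,

$$\|Z\|\le\|X\|\le1-c,\qquad\|\Lambda W\Lambda\|\le\theta^2 .\tag{3.2}$$

Implied constants below may depend on $\zeta$. They do not depend on $p$.

Let $w(\omega)=[I_n-S](\theta\omega)$ for $\omega<\pi/\theta$, and let $w=1$ otherwise. Then (2.7) and (2.8) give

$$\operatorname{tr}S^2\ge\frac{n\theta}\pi\Phi(w),\qquad[Z](\theta\omega)\ge\frac{w(\omega)}{\omega^2}\quad(\omega<\pi/\theta).\tag{3.3}$$

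In particular $\Phi(w)$ is bounded. Hence $w\ge\frac12$ on a set of measure one lying in a fixed bounded interval, and it follows that $\operatorname{tr}Z/(n\theta)$ is bounded away from zero.

For $|s|\le1$ put $W_s=W(I+s\Lambda W)^{-1}$, and define

$$\mu_s=\frac{\operatorname{tr}(\Lambda W_s)}{n\theta},\qquad\nu_s=\frac{\theta\operatorname{tr}W_s}{n},\qquad\mu=\frac12\int_{-1}^1\mu_s\,ds,\qquad\nu=\frac12\int_{-1}^1\nu_s\,ds .$$

We have $\Delta W_s\Delta^T=Z(I+sZ)^{-1}$, and the average of this over $s$ is $\operatorname{artanh}Z$. Applying (2.7), (2.8) and (3.3), we obtain

$$I_0(w)\le\pi\mu+O(\theta),\qquad I_2(w)\le\pi\nu+O(\theta),\tag{3.4}$$

where the error terms account for $\omega>\pi/\theta$.

The central step is to show that *$\mu$ and $\nu$ are bounded, and*

$$\mu\nu\le1+o(1).\tag{3.5}$$

We do this by bounding a Gram determinant of order four from both sides.

**(i) The generators.** Let $\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and put

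$$F=\theta^{3/2}[\,tf_1,\ t^{-1}f_2\,],\qquad G=\theta^{-1}\Delta^TF.$$

Here $t>0$ is chosen so that the columns of $G$ have a common norm $\alpha$. By (2.6) these columns are eigenvectors of $P$ with eigenvalues $-1$ and $+1$, so they are orthogonal.

Write $W'=UWU^T$ and $Z_1=\Delta^TW\Delta=U^TZU$. Direct expansion shows that $X-Z=\Delta^T(W-W')$ and $Z=\Delta^TW'\Delta$. Thus (2.5) gives

$$\theta(W-W')=F\Pi F^T,\qquad X-Z=G\Pi F^T,\qquad Z_1-Z=\theta\,G\Pi G^T.\tag{3.6}$$

By (3.2),

$$\|Z_1-Z\|=\|\Delta Z-Z\Delta\|\le2\|\Lambda W\Delta^T\|\le2\|\Lambda W\Lambda\|^{1/2}\|Z\|^{1/2}\le2\theta ,$$

so that $\alpha^2\le2$.

Let $\tau$ be diagonal, with $\tau_i=2i/n-1$ for $1\le i\le n$ and zero elsewhere. Then $\|\tau\|\le1$, and for $Y$ supported on $1,\dots,n-1$,

$$\operatorname{tr}\{\tau(Y-UYU^T)\}=-\frac2n\operatorname{tr}Y .\tag{3.7}$$

Taking $Y=Z_1$ and using (3.6) gives $\alpha^2\ge\operatorname{tr}Z/(n\theta)$. Also $\alpha\|F\|=\|X-Z\|\le2$. Hence both $F$ and $G$ are bounded.

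Now put $D_s=(I+sZ)^{-1}$ and $F_s=(I+sX^T)^{-1}F$. From (3.6),

$$D_sF=F_s\Theta_s,\qquad\Theta_s=I_2+s\Pi G^TD_sF,\qquad\det\Theta_s=\frac{\det(I+sX^T)}{\det(I+sZ)}=1,\tag{3.8}$$

where $I_2$ here denotes the identity of order two. Similarly,

$$G_s:=\theta^{-1}\Delta^TF_s=(I+sZ_1)^{-1}G=D_sG+O(\theta).\tag{3.9}$$

All these matrices are bounded uniformly in $s$. The columns of $F_s$ are supported on $2,\dots,n$, and those of $G_s$ on $1,\dots,n$. The Gram matrix to be estimated is

$$\Gamma=\frac12\int_{-1}^1[G,F]^TD_s^2\,[G,F]\,ds=[G,F]^T(I-Z^2)^{-1}[G,F].\tag{3.10}$$

**(ii) The bound $\det\Gamma\le1$.** Let $C_X=(I+X)(I-X)^{-1}$, and define $C_Z$ in the same way. As $\|X\|<1$, the symmetric part of $C_X$ is positive definite. Also $\det C_X=\det C_Z$. Therefore

$$B=C_Z^{-1/2}C_XC_Z^{-1/2}$$

has positive definite symmetric part and determinant one. Since $C_X-C_Z=2D_{-1}G\Pi F_{-1}^T$, equation (3.8) gives $B=I+\tilde G\tilde F^T$, where

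$$\tilde G=2(I-Z^2)^{-1/2}G\,\Pi\,\Theta_{-1}^{-T},\qquad\tilde F=(I-Z^2)^{-1/2}F.$$

In an orthonormal basis whose first two vectors span the range of $\tilde G$,

$$B=\begin{pmatrix}B_1&B_2\\0&I\end{pmatrix},\qquad\det B_1=1 .$$

Here $\det(B_2B_2^T)$ is the Gram determinant of $[\tilde G,\tilde F]$, which is $16\det\Gamma$. Taking a Schur complement in the symmetric part of $B$ gives

$$\tfrac14B_2B_2^T\le\tfrac12(B_1+B_1^T).$$

The determinant of a real matrix of order two is at least that of its symmetric part. Hence

$$\det\Gamma\le\det B_1=1 .\tag{3.11}$$

**(iii) The bound $\det\Gamma\ge\mu^2\nu^2-o(1)$.** We start from the identity

$$W_s-UW_sU^T=(I+sW\Lambda)^{-1}(W-W')(I+s\Lambda W')^{-1}.$$

It gives $\theta(W_s-UW_sU^T)=F_s\Pi F_s'^T$, where

$$F_s'=(I+sW'\Lambda)^{-1}F=U(I+sX^T)^{-1}U^TF .$$

A shift changes $F$ and $F_s$ by $O(\theta)$, because $G$ and $G_s$ are bounded. Hence $F_s'=F_s+O(\theta)$. Moreover $\theta^{-1}\Delta^TF_s'=D_sG=G_s+O(\theta)$.

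Write $F_s=[u_1,u_2]$ and $G_s=[v_1,v_2]$. Applying (3.7) to $W_s$ and to $\Delta^TW_s\Delta$, we find

$$u_1^T\tau u_2=-\nu_s+O(\theta),\qquad v_1^T\tau v_2=-\mu_s+O(\theta).\tag{3.12}$$

This shows that $\mu$ and $\nu$ are bounded. Since $\Delta^Tu_j=\theta v_j$, summation by parts gives

$$v_j^T\tau u_j=\frac{\|u_j\|^2}{n\theta}+\frac\theta2\,v_j^T\tau v_j=o(1),\qquad j=1,2 .\tag{3.13}$$

The reflection $P$ commutes with $X$, and $PZ_1P=Z$. It follows that, up to errors $O(\theta)$, the vectors $u_1,v_2$ are fixed by $P$ and the vectors $u_2,v_1$ change sign.

Consider the skew symmetric contraction $N=\frac12(\tau P-P\tau)$. If $Px=\pm x$ and $Py=\pm y$, then $x^TNy$ is zero when the signs agree, and is $\pm x^T\tau y$ when they differ. Thus (3.12) and (3.13) give, uniformly in $s$,

$$[G_s,F_s]^TN[G_s,F_s]=\begin{pmatrix}0&-\mu_s\\\mu_s&0\end{pmatrix}\oplus\begin{pmatrix}0&\nu_s\\-\nu_s&0\end{pmatrix}+o(1).\tag{3.14}$$

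A skew matrix of order two is unchanged by a congruence of determinant one. By (3.8) and (3.9), therefore, (3.14) also holds with $D_s[G,F]$ in place of $[G_s,F_s]$. The matrix

$$\Xi=\frac12\int_{-1}^1[G,F]^TD_sND_s[G,F]\,ds$$

consequently has determinant $\mu^2\nu^2+o(1)$.

The Cauchy–Schwarz inequality gives $(x^T\Xi y)^2\le(x^T\Gamma x)(y^T\Gamma y)$ for all $x,y$. Hence $|\det\Xi|\le\det\Gamma$, which is the determinant inequality of Robertson [13]. Together with (3.11), this proves (3.5).

We can now complete the lower bound. By (3.4) and (3.5), $I_0(w)I_2(w)\le\pi^2+o(1)$. A dilation with $\kappa\to1$, as in Remark 2.1, shows that $\Phi(w)\ge\Phi_*-o(1)$. By (3.1),

$$(n\theta)^{-4}\le n^{-4}\beta^2+C\zeta n^{-4/5},$$

with $C$ independent of $\zeta$. Using (2.3), (3.3) and (2.9), we conclude that

$$R(S)+C\zeta n^{-4/5}\ge(n\theta)^{-4}+\frac{\sigma^2\theta}{\pi}\big(\Phi_*-o(1)\big)\ge(\rho-o(1))R_n^* .$$

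Letting $n\to\infty$ and then $\zeta\to0$ gives the lower bound in (1.6).

REMARK 3.1. The argument does not require $A$ to be banded. The lower bound therefore holds also for the posterior mean under any stationary Gaussian prior with a diffuse linear trend added, provided its parameters do not depend on the data. Matérn priors are an example.

## 4. Construction

Fix $\Phi>\Phi_*$. We construct a real polynomial $Q(s)=s^2Q_1(s)$ for which the associated $L$-spline has limiting ratio at most $(15\Phi/8)^{4/5}$. On the frequency axis, $|Q|$ stands for $|Q(i\omega)|$.

**(i) The operator.** Take $w$ satisfying (1.5) with $\Phi(w)<\Phi$. After a small dilation we have

$$\Phi(w)<\Phi,\qquad I_0(w)I_2(w)<\pi^2,\qquad\operatorname{ess\,sup}w/\omega^2<1 .\tag{4.1}$$

These inequalities persist if $w$ is set to zero near the origin and to one beyond a large $\omega_1>3$. By bounded convergence we may also take $w$ continuous and less than one on $[0,\omega_1]$.

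Approximate $\{w/(\omega^4(1-w))\}^{1/2}$ uniformly on $[0,\omega_1]$ by an even real polynomial $r$. By spectral factorisation there is a real $Q_1$ with

$$|Q_1|^2=r(\omega)^2+(\omega/\omega_1)^{2j}.$$

Put $w_Q=|Q|^2/(1+|Q|^2)$. As the approximation improves and $j\to\infty$, we have $w_Q\to w$ almost everywhere. The convergence of $w_Q/\omega^4$ is uniform on $[0,\omega_1-1]$, and $1-w_Q\le\omega^{-4}$ beyond $\omega_1$. Dominated convergence shows that $w_Q$ eventually satisfies (4.1). Fix such a $Q$, and let $p\ge2$ be its degree.

**(ii) A multiplier.** Let

$$L(\omega)=\operatorname{artanh}(w_Q/\omega^2)+\frac{c\,\omega^2}{1+\omega^4}.$$

By (4.1), we can choose $c>0$ so that, for some $y>0$,

$$\int_0^\infty L\,d\omega=\pi y,\qquad\int_0^\infty\frac{L}{\omega^2}\,d\omega=\frac\pi y .$$

The function $L$ is even and analytic on the extended real line. It is positive except for double zeros at $0$ and $\infty$. In the upper half plane define

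$$\ell(z)=\frac1{\pi i}\int_{-\infty}^\infty\frac{L(\omega)}{\omega-z}\,d\omega,\qquad g(z)=e^{-\ell(z)}\,\frac{iy+z}{iy-z}.$$

These functions continue analytically across the extended real line, and there $|g|=e^{-L}$. The two integrals of $L$ give

$$\ell(z)=-2iz/y+O(z^2)\quad(z\to0),\qquad\ell(z)=2iy/z+O(z^{-2})\quad(z\to\infty).$$

Hence $g=1+O(z^2)$ at $0$, and $g=-1+O(z^{-2})$ at $\infty$.

Apply the argument principle to $1-g$, with the contour indented above the origin. On the real line $\operatorname{Re}(1-g)\ge1-e^{-L}$. So the zero at the origin is exactly double, and in the limit the real part of the contour contributes no change of argument. The indentation contributes $-2\pi$. There is one pole inside the contour, at $iy$, and so there are no zeros.

It follows that

$$k(z)=z^2\,\frac{1+g(z)}{1-g(z)}$$

is analytic in the upper half plane and continuous on its closure, including $\infty$. For real $\omega$ we have $k(-\omega)=\overline{k(\omega)}$ and

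$$\frac{2\operatorname{Re}k}{1+|k|^2/\omega^4}=\omega^2\,\frac{1-|g|^2}{1+|g|^2}=\omega^2\tanh L\ge w_Q .$$

Equivalently,

$$2(1+|Q|^2)\operatorname{Re}k-|Q_1|^2|k|^2\ge|Q|^2 .\tag{4.2}$$

The use of an analytic multiplier to certify a weighted inequality on a half line follows the Helson–Szegő method, as developed by Cotlar and Sadosky [3].

**(iii) Bias for continuous data.** Rescale $[0,1]$ to $[0,a]$, where $a\to\infty$, and let $\partial$ denote differentiation in the new variable. Write $Q=Q(\partial)$ and $Q^*=Q(-\partial)$, and similarly for $Q_1$. Norms and derivatives now refer to the new variable.

Let $f$ minimise $\|\eta-f\|^2+\|Qf\|^2$ on $[0,a]$. Extend $e=\eta-f$ and $v=Qf$ by zero. The Euler equation says that $Q^*v=e$ on the whole line, so $v\in H^p(\mathbb R)$. For every $u\in H^p(\mathbb R)$ supported in $[0,a]$, integration by parts gives

$$\langle v,u\rangle+\langle Q^*v,Q^*u\rangle=\langle\eta'',Q_1^*u\rangle .\tag{4.3}$$

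Taking $u=v$ shows that $\|v\|_{H^p}\le C\|\eta''\|$, with $C$ independent of $a$.

Use the transform $\hat v(\omega)=\int v(s)e^{i\omega s}ds$. Let $K_+$ be the operator with multiplier $k$, and let $K_-$ be its adjoint. Then $K_+v$ is supported in $[0,\infty)$ and $K_-v$ in $(-\infty,a]$. Let $\chi(s)=\chi_0(s/a)$, where $\chi_0$ is smooth and decreases from one on $(-\infty,0]$ to zero on $[1,\infty)$. Then

$$u=\mathcal Kv,\qquad\mathcal K=\chi K_++(1-\chi)K_-,$$

is allowed in (4.3).

The commutators of $\chi$ with $K_\pm$ tend to zero in norm on $L^2$. Indeed, their norms are $O(1/a)$ when the multiplier is a constant plus the transform of a smooth kernel of compact support, and $k$ is a uniform limit of such multipliers. Using this, and convexity for the second estimate, we get

$$\mathcal K+\mathcal K^*=K_++K_-+o(1),\qquad\|\mathcal Kx\|^2\le\|K_+x\|^2+o(1)\|x\|^2 .$$

Also $Q^*u=\mathcal KQ^*v+O(a^{-1})\|v\|_{H^p}$ in $L^2$, and the same holds for $Q_1^*$. Therefore (4.3) and (4.2) give

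$$\begin{aligned}\|\eta''\|^2&\ge2\langle\eta'',Q_1^*u\rangle-\|Q_1^*u\|^2\\&\ge\frac1{2\pi}\int\big\{2(1+|Q|^2)\operatorname{Re}k-|Q_1|^2|k|^2\big\}|\hat v|^2d\omega-o(1)\|\eta''\|^2\\&\ge\|e\|^2-o(1)\|\eta''\|^2 ,\end{aligned}\tag{4.4}$$

uniformly in $\eta$.

**(iv) Discrete data.** Take $a$ of order $n^{1/5}$. Put $\theta=a/n$ and $(\varphi,\psi)_\theta=\theta\sum_{i=1}^n\varphi(i\theta)\psi(i\theta)$. The estimate is the minimiser of

$$\theta\sum_{i=1}^n\{y_i-f(i\theta)\}^2+\|Qf\|^2 .$$

By [8, Remarks 3.1 and 3.2], this is a generalised smoothing spline with a constant companion matrix $M$, $\mathbf b=\mathbf e_p$ and $\mathbf h=\mathbf e_1$. We use the standard estimates

$$|(\varphi,\psi)_\theta-\langle\varphi,\psi\rangle|\le\theta\|\varphi\|_{H^1}\|\psi\|_{H^1},\qquad\|\varphi\|_{H^p}\le C(\|\varphi\|+\|Q\varphi\|).\tag{4.5}$$

The first holds on $[0,a]$. The second holds, with one constant, on every interval of length at least one.

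Divide $[0,a]$ into intervals with lengths between one and two. On each, apply the second estimate to $f-l$, where $f$ is the minimiser in (iii) and $l$ is the best linear approximation to $\eta$ on that interval. Since $Ql=0$, summing the squares gives

$$\|f''\|\le C(\|e\|+\|\eta''\|+\|v\|).$$

Hence $\|e\|_{H^2(0,a)}\le C\|\eta''\|$.

Let $f-\varphi$ be the discrete fit to the noiseless data. Subtracting the two Euler equations gives

$$(\varphi,\varphi)_\theta+\|Q\varphi\|^2=\langle e,\varphi\rangle-(e,\varphi)_\theta .$$

By (4.5), $\|\varphi\|_{H^1}=O(\theta)\|\eta''\|$. Thus (4.4) yields $(e+\varphi,e+\varphi)_\theta\le(1+o(1))\|\eta''\|^2$. In the original variable, the maximum squared bias is at most $(1+o(1))a^{-4}$.

The eigenvalues of $S$ are the nonzero max–min values of

$$\frac{(\psi,\psi)_\theta}{(\psi,\psi)_\theta+\|Q\psi\|^2},\qquad\psi\in H^p(0,a).$$

The periodic functions form a subspace of codimension $p$, and $(\psi,\psi)_\theta\le\|\psi\|^2+\theta\|\psi\|_{H^1}^2$. With $\omega_j=2\pi j/a$, interlacing gives

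$$\operatorname{tr}S^2\le p+\sum_{j\in\mathbb Z}\Big\{\frac{1+\theta+\theta\omega_j^2}{1+\theta+\theta\omega_j^2+|Q(i\omega_j)|^2}\Big\}^2=\frac a\pi\,\Phi(w_Q)+o(a).$$

Choosing $a$ to attain the minimum in (2.9), we obtain

$$\limsup_{n\to\infty}R(S)/R_n^*\le(15\Phi/8)^{4/5}.$$

As $\Phi>\Phi_*$ was arbitrary, this completes the proof of (1.6).

## 5. Implications

It remains to prove (1.7). For comparison, the cubic spline corresponds to $w=4\omega^4/(1+4\omega^4)$. It has $I_0=\pi/\sqrt2$ and $I_2=\pi\sqrt2$, so it satisfies (1.5) with equality. Its value $\Phi=3\pi/16$ gives the ratio $1.083$ of [2].

For a better choice, let $w=0$ for $\omega<\omega_0$ and $w=\min(t^2\omega^2,1)$ otherwise, where $t<1$ and $\omega_0<1$. Integration gives

$$\begin{aligned}I_0&=\operatorname{artanh}t+\arctan t-\omega_0\operatorname{artanh}t^2,\\I_2&=\omega_0^{-1}\operatorname{artanh}t^2-\operatorname{artanh}t+\arctan t,\\\Phi&=\frac8{15t}+\frac23t^2\omega_0^3-\frac15t^4\omega_0^5 .\end{aligned}$$

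With $t=0.97$ and $\omega_0=0.32$, we have $I_0<2.31$, $I_2<4.14$ and $\Phi<0.57$. Thus (1.5) holds, and $\rho<1.055$.

For the other inequality, let $w$ satisfy (1.5) with $\Phi(w)$ finite. The Cauchy–Schwarz inequality gives

$$\int_0^\infty L\,\frac{d\omega}\omega\le\pi .\tag{5.1}$$

For $0<v<1$, write the measure of $\{w\le v^2\}$ as $v(1+x(v))$. Then $x\ge0$, because $w<\omega^2$. By Fubini's theorem,

$$\Phi(w)=\frac8{15}+E,\qquad E=\int_0^14v^2(1-v^2)\,x(v)\,dv .$$

Next, $L/\omega=\int_0^w\omega(\omega^4-u^2)^{-1}du$, and the integrand decreases in $\omega$ for $\omega>\sqrt u$. For a given measure of $\{w\le u\}$, its integral over $\{w>u\}$ is therefore least when that set is a half line. Putting $u=v^2$ and using (5.1), we obtain

$$\pi\ge\int_0^1\operatorname{artanh}\{(1+x)^{-2}\}\,\frac{dv}v\ge\frac12\int_{e^{-5/2}}^1\log\frac1x\ \frac{dv}v .\tag{5.2}$$

On the last interval, Jensen's inequality and direct integration give respectively

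$$\int\log\{4v^3(1-v^2)x\}\frac{dv}v\le\frac52\log\frac{2E}5,\qquad\int\log\{4v^3(1-v^2)\}\frac{dv}v\ge\frac52\log4-\frac{75}8-\frac{\pi^2}{12}.$$

Substitution in (5.2) yields

$$\frac52\log\frac{10}E\le2\pi+\frac{75}8+\frac{\pi^2}{12}.$$

Hence $E>0.0137$, and so $\rho>1.02$. This proves (1.7).

REMARK 5.1. The Lagrange conditions for $\Phi_*$ are $w=0$ where $\omega^4\le c_1\omega^2+c_2$, and

$$(1-w)(\omega^4-w^2)=c_1\omega^2+c_2$$

elsewhere, with $I_0I_2=\pi^2$ and $c_1I_0=c_2I_2$. Solving these approximately by Simpson's rule gives $c_1\approx0.0073$, $c_2\approx0.0041$ and $\Phi\approx0.564$, which suggests $\rho\approx1.045$. This figure is a numerical estimate, and only the bounds (1.7) are proved. It indicates that the best constant coefficient models remove a little under half of the excess risk of the cubic spline.

REMARK 5.2. A gap also remains for the class $\int(\eta^{(m)})^2\le1$, for every even $m=2k$. Finite risk now forces $I_n-S=\Lambda^kH\Lambda^k$, with $H$ of the form in (2.2). The maximum squared bias is $n^{-2m}\beta^2$, where $\beta=\|\Lambda^kHV^{1/2}\|$ and $V\ge I-C\Lambda$ is the Gram matrix of the cardinal B-splines of order $m$. Put $\beta_0=\|\Lambda^kH\|$. The three lines theorem gives

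$$\|\Lambda^xH\Lambda^y\|\le\beta_0^{\,2-(x+y)/k},\qquad x,y\le k\le x+y .$$

In particular $\beta_0^2\le\beta^2+C\beta_0^{2-1/k}$. For a sequence of models with risk $O(n^{-2m/(2m+1)})$, define

$$\theta^{-m}=\beta+\zeta n^{2m^2/(2m+1)},\qquad W=\theta^m\Delta^{k-1}H(\Delta^T)^{k-1}.$$

The same inequality shows that $W$ satisfies (3.2). Section 3 then applies with $L=\operatorname{artanh}(w/\omega^m)$, and gives (5.1) up to $o(1)$. Hence $w\le\omega^m\tanh4$ on a subset of $[e^{-3},e^{-1}]$ of logarithmic measure at least one. Since $w\le\min(\omega^m,1)$ everywhere, $\Phi(w)$ exceeds Pinsker's value $\int_0^1(1-\omega^m)^2d\omega$ by a fixed amount. The ratio to the minimax risk is therefore bounded away from one. We have determined the best ratio only for $m=2$.

## 6. References

[1] H. W. Bode, *Network analysis and feedback amplifier design* (Van Nostrand, 1945).

[2] C. K. Carter, G. K. Eagleson and B. W. Silverman, "A comparison of the Reinsch and Speckman splines", *Biometrika* **79** (1992) 81–91.

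[3] M. Cotlar and C. Sadosky, "On the Helson–Szegő theorem and a related class of modified Toeplitz kernels", *Proc. Sympos. Pure Math.* **35**, Part 1 (1979) 383–407.

[4] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances", *J. Franklin Inst.* **249** (1950) 57–83, 139–154.

[5] I. C. Gohberg and A. A. Semencul, "On the inversion of finite Toeplitz matrices and their continuous analogues", *Mat. Issled.* **7** (1972) 201–223.

[6] R. Kohn and C. F. Ansley, "A new algorithm for spline smoothing based on smoothing a stochastic process", *SIAM J. Sci. Statist. Comput.* **8** (1987) 33–48.

[7] M. Nussbaum, "Spline smoothing in regression models and asymptotic efficiency in $L_2$", *Ann. Statist.* **13** (1985) 984–997.

[8] M. R. Osborne and T. Prvan, "On algorithms for generalised smoothing splines", *J. Austral. Math. Soc. Ser. B* **29** (1988) 322–341.

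[9] M. R. Osborne and T. Prvan, "Smoothness and conditioning in generalised smoothing spline calculations", *J. Austral. Math. Soc. Ser. B* **30** (1988) 43–56.

[10] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise", *Problems Inform. Transmission* **16** (1980) 120–133.

[11] C. H. Reinsch, "Smoothing by spline functions", *Numer. Math.* **10** (1967) 177–183.

[12] J. Rice and M. Rosenblatt, "Smoothing splines: regression, derivatives and deconvolution", *Ann. Statist.* **11** (1983) 141–156.

[13] H. P. Robertson, "An indeterminacy relation for several observables and its classical interpretation", *Phys. Rev.* **46** (1934) 794–801.

[14] P. Speckman, "Spline smoothing and optimal rates of convergence in nonparametric regression models", *Ann. Statist.* **13** (1985) 970–983.

[15] G. Wahba, "Improper priors, spline smoothing and the problem of guarding against model errors in regression", *J. Roy. Statist. Soc. Ser. B* **40** (1978) 364–372.
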